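# Parameter Convergence without Persistent Excitation: Coordinate-free Adaptive Laws for $q$ Unknown Parameters Must Store $q-1$ Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper asks which adaptive controllers for distributed optimization can guarantee parameter convergence without persistent excitation. We consider coordinate-free laws: deterministic laws that read the basis function online, commute with orthogonal changes of the parameter coordinates, and store $k$ vectors together with arbitrary scalar data. Suppose that an agent has $q$ unknown parameters and $k\le q-2$. For each such law, there is a smooth time-varying basis that excites every direction infinitely often, while the estimate stays bounded away from the true parameter. This holds for every parameter outside the span of the initial vectors, and no continuity or gain bound is assumed. The threshold is exact, since a law that carries $q-1$ vectors between sampling instants achieves both optimization and parameter convergence. We also show that two vectors suffice to confine the estimate asymptotically to a ball of any prescribed positive radius. A closed-form example shows that the estimates of Tang's controller can circle forever.

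## 1 Introduction

When distributed optimization is carried out by physical agents, uncertain dynamics must be compensated while the optimum is being sought. Tang [1] treated high-order agents with linearly parameterized uncertainty by combining an optimal signal generator with a gradient adaptive law. The outputs converge to the optimal solution, and the estimates converge to the true parameters under persistent excitation (PE). Section 3.3 of [1] also states that, without PE, the estimates still tend to some constant.

Here we ask how far these statements on the estimates can be improved. PE requires every direction to be excited in every window of a fixed length. A natural relaxation is that every direction be excited infinitely often. The law in [1] stores a single parameter-sized vector per agent, and we would like to know whether any law of comparable size can work under this relaxation.

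The gradient law itself is well studied. PE governs its uniform asymptotic stability [2], and its convergence without PE is analyzed in [3, 4]. It is folklore that a slowly turning regressor can stall it. Laws that store a matrix do better. Pure least-squares estimates always have a limit [5], and the condition for that limit to be correct is known [6]. Concurrent learning [7], regressor extension [8], batch least squares [9] and composite learning [10] relax PE in other ways. These results do not say whether the matrix is needed.

The memory lower bounds known to us concern other questions. Those in [11, 12, 13] bound the number of random samples needed by a learner with few bits. The one in [14] bounds the dimension of a continuous state that reproduces ridge regression exactly. None of them excludes convergence with a small memory.

The main difficulty is that a fixed turning regressor is easy to defeat. As we show below, one extra vector can act as an anchor that detects the turning, and a general law may place and move many anchors at different scales. The underlying contest resembles the point–line game of Malý and Zelený [15], extended to hyperplanes in [16]. There, a player who imposes just one linear constraint per round can force a bounded sequence to converge. A dimension count alone therefore does not give a counterexample. We use in addition the symmetry of the law, which is familiar from oracle lower bounds in optimization [17].

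The contribution has three parts.

- **A lower bound.** Every coordinate-free law with at most $q-2$ stored vectors fails to identify $q$ parameters for some smooth, time-varying, recurrently exciting basis. The basis and its level of excitation depend on the law. If the law regulates by certainty equivalence, its estimate has no limit at all.
- **Sharpness.** A sampled law that carries $q-1$ vectors between sampling instants succeeds, so the threshold is exact.
- **What a small memory can do.** A two-vector modification of the controller in [1] keeps exact optimization and reduces the asymptotic oscillation of the estimate below any prescribed positive number.

The lower bound does not cover laws that use preferred coordinates or general matrix states, or laws designed for one basis known in advance.

Section 2 formulates the problem and Section 3 contains the main results. Section 4 gives an explicit counterexample to the statement quoted from [1], and Section 5 concludes.

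*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$, and $\mathbf 1$ is the all-one vector. The communication graph has weights $a_{ij}$ and Laplacian $L$. We use Barbalat's lemma in the following form: if $x(t)$ converges and $\dot x=a(t)+o(1)$ with $a$ uniformly continuous, then $a(t)\to0$.

## 2 Problem formulation

As in [1], agent $i\in\{1,\dots,N\}$ has state $x_i=\mathrm{col}(x_{1,i},\dots,x_{n_i,i})$ and dynamics

$$
\dot x_{l,i}=x_{l+1,i}\ \ (l<n_i),\qquad \dot x_{n_i,i}=\Delta_i+u_i,\qquad \Delta_i=\theta_i^{\mathrm T}p_i(x_i,t),\qquad y_i=x_{1,i}. \tag{1}
$$

The parameter $\theta_i\in\mathbb R^{q_i}$ is unknown, and $q_i\ge2$. Agent $i$ measures $x_i$, the basis value $p_i(x_i,t)$ and the gradient $\nabla f_i(y_i)$ of its local cost.

**Assumption 1.** Each $p_i$ is continuous, is locally Lipschitz in $x_i$ (locally uniformly in $t$), and is bounded in norm by a continuous function of $x_i$.

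**Assumption 2.** Each $f_i:\mathbb R\to\mathbb R$ is $\underline l$-strongly convex and has an $\overline l$-Lipschitz gradient.

**Assumption 3.** The graph is undirected and connected.

Let $y^*$ be the minimizer of $\sum_i f_i$. The design in [1] uses the generator

$$
\dot r_i=-\nabla f_i(y_i)-\sum\nolimits_j a_{ij}(\lambda_i-\lambda_j),\qquad \dot\lambda_i=\sum\nolimits_j a_{ij}(r_i-r_j). \tag{2}
$$

Choose $\kappa_i\in\mathbb R^{n_i}$ so that the companion matrix $A_i$ with last row $\kappa_i^{\mathrm T}$ is Hurwitz, and let $A_i^{\mathrm T}P_i+P_iA_i=-2I$. For $\varepsilon>0$, put

$$
\hat x_i=\mathrm{col}(x_{1,i}-r_i,\ \varepsilon x_{2,i},\dots,\varepsilon^{n_i-1}x_{n_i,i}),\qquad u_i^0=\varepsilon^{-n_i}\kappa_i^{\mathrm T}\hat x_i,
$$

and let $s_i$ be the last component of $P_i\hat x_i$. The controller of [1] consists of (2) and

$$
u_i=u_i^0-\hat\theta_i^{\mathrm T}p_i,\qquad \dot{\hat\theta}_i=p_is_i. \tag{3}
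$$

We call a bounded signal $p(t)$ *recurrently exciting* if

$$
m(p):=\min_{\|z\|=1}\ \limsup_{t\to\infty}|z^{\mathrm T}p(t)|>0. \tag{4}
$$

Every bounded PE signal satisfies (4).

To describe the class of laws, fix one agent, drop its index, and consider bases $p(t)$ that do not depend on $x$. Write the state of the whole closed loop at integer times as $(\zeta,Z)$. The columns of $Z\in\mathbb R^{q\times k}$ are the stored vectors in this agent's parameter space. The variable $\zeta$ ranges over an arbitrary set and contains everything else, including the clock and all plant states. The initial value $Z(0)$ does not depend on $\theta$. We presuppose unique solutions on $[0,\infty)$.

**Definition 1.** A law is *coordinate-free with $k$ stored vectors* if the following hold for every integer $j\ge0$.

1. The state $(\zeta(j+1),Z(j+1))$ and the estimate $\hat\theta$ on $[j,j+1)$ are determined by $\zeta(j)$, $Z(j)$ and the restrictions of $p$ and $\Delta$ to $[j,j+1]$.
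2. Let $R$ be orthogonal. If $(Z(j),p)$ is replaced by $(RZ(j),Rp)$, with $\zeta(j)$ and $\Delta$ kept, then $\zeta(j+1)$ is unchanged, while $Z(j+1)$ and $\hat\theta$ are multiplied by $R$.

**Remark 1.** The plant is unchanged under $(\theta,p)\mapsto(R\theta,Rp)$, and the definition asks the law to respect this symmetry. It covers every well-posed law

$$
\dot Z=ZF+pb^{\mathrm T},\qquad \hat\theta=Zc,
$$

in which $F$, $b$, $c$, the input and the scalar dynamics depend on $Z$ and $p$ only through $Z^{\mathrm T}Z$, $Z^{\mathrm T}p$ and $\|p\|$. Thus (3) has $k=1$. So do its versions with normalization, adaptive scalar gains, dead zones or the $\sigma$-modification. Momentum terms, regressor filters and history stacks selected through inner products add one vector per stored item. A constant gain matrix $\Lambda\succ0$ is absorbed by the coordinates $\Lambda^{-1/2}\theta$ and $\Lambda^{1/2}p$. Switching, unbounded gains and infinite-dimensional $\zeta$ are allowed, and working memory that is cleared at integer times is not counted.

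**Problem 1.** Find a distributed law, the same for all bases satisfying Assumption 1, such that for all parameters and all initial plant states:

1. the trajectories are bounded and $y_i(t)\to y^*$ for every $i$;
2. $\hat\theta_i(t)\to\theta_i$ whenever $p_i(x_i(t),t)$ is recurrently exciting.

## 3 Main Results

We first reduce the choice of a bad basis to a game, and then show that the law loses this game when $k\le q-2$. The last subsection gives the matching constructions.

### 3.1 Reduction to a Game

Fix a coordinate-free law and a parameter $\theta$. Choose a smooth $\pi:[0,1]\to\mathbb R^q$ that vanishes near both endpoints and satisfies

$$
e_1^{\mathrm T}\pi\equiv0,\qquad \int_0^1\pi\pi^{\mathrm T}\,\mathrm dt=I-e_1e_1^{\mathrm T}.
$$

For example, take $q-1$ bumps with disjoint supports.

A *position* is a triple $\sigma=(\zeta,Z,v)$ with $Z^{\mathrm T}v=0$ and $\theta^{\mathrm T}v=1$. A *move* from $\sigma$ is a pair $(v',Q)$, with $Q$ orthogonal, such that

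$$
Z^{\mathrm T}v'=0,\qquad \theta^{\mathrm T}v'=1,\qquad \|v'\|\ge\|v\|,\qquad Qe_1=v'/\|v'\|. \tag{5}
$$

The move applies the basis $Q\pi$ during the next unit interval. It leads to $\sigma'=(\zeta',Z',v')$, where $(\zeta',Z')$ is the resulting closed-loop state. A *play* is a sequence of moves.

Let $\Pi_\sigma$ be the orthogonal projector onto the complement of the span of $\theta$ and the columns of $Z$. The vectors allowed by (5) are exactly

$$
v'=v-\Pi_\sigma v+w,\qquad w\in\operatorname{range}\Pi_\sigma,\qquad \|w\|\ge\|\Pi_\sigma v\|. \tag{6}
$$

For an orthogonal $R$ with $R\theta=\theta$, write $R\sigma=(\zeta,RZ,Rv)$.

**Lemma 1.** Suppose that the move $(v',Q)$ leads from $\sigma$ to $\sigma'$.

1. The triple $\sigma'$ is a position, and $\|\hat\theta(t)-\theta\|\ge1/\|v'\|$ during the move.
2. If $R$ is orthogonal and $R\theta=\theta$, then $(Rv',RQ)$ leads from $R\sigma$ to $R\sigma'$. If moreover $RZ=Z$, it also leads from $\sigma$ to $R\sigma'$.

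**Proof.** The reflection in the hyperplane orthogonal to $v'$ fixes $Z$ and $Q\pi$. By Definition 1, it also fixes $Z'$ and $\hat\theta(t)$. Hence $Z'^{\mathrm T}v'=0$ and $(\theta-\hat\theta(t))^{\mathrm T}v'=1$, which proves the first claim.

For the second claim, $\theta^{\mathrm T}RQ\pi=\theta^{\mathrm T}Q\pi$. So $\Delta$ is unchanged and Definition 1 applies. The last assertion holds because (5) depends on $v$ only through $\|v\|=\|Rv\|$. ∎

The next lemma says that any play can be repeated, without a change in the law's scalar data, so that no ground is lost in a chosen direction. This freedom is absent in the games of [15, 16].

**Lemma 2.** Suppose that $\sigma'=(\zeta',Z',v')$ is reachable from $\sigma=(\zeta,Z,v)$, and let $d\in\mathbb R^q$. There is an orthogonal $R$ with $R\theta=\theta$ such that $R\sigma'$ is reachable from $\sigma$ and $d^{\mathrm T}Rv'\ge d^{\mathrm T}v$.

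**Proof.** We use induction on the number of moves. For zero moves, take $R=I$.

Otherwise, let the first move lead to $\sigma_1$, with vector $v_1$, and write $\Pi=\Pi_\sigma$. If $\Pi d=0$, take $R_1=I$. If not, choose an orthogonal $R_1$ that fixes $\ker\Pi$ pointwise and maps $\Pi v_1$ to a nonnegative multiple of $\Pi d$. In both cases, (6) gives

$$
d^{\mathrm T}(R_1v_1-v)=\|\Pi d\|\,\|\Pi v_1\|-(\Pi d)^{\mathrm T}\Pi v\ge0.
$$

By Lemma 1, $R_1\sigma_1$ is reachable from $\sigma$ in one move. Also, $R_1\sigma'$ is reachable from $R_1\sigma_1$ by the rotated remainder of the play. The induction hypothesis, applied to this remainder, gives a matrix $R_2$. Take $R=R_2R_1$. ∎

### 3.2 Unsolvability Analysis

We can now state the main result.

**Theorem 1.** Suppose that an agent with $q$ parameters uses a coordinate-free law with $k\le q-2$ stored vectors. Fix the remaining data of the network and the initial state. Let $\theta$ be at distance $D>0$ from the column space of $Z(0)$. Then, for every $\gamma\in(0,1)$, there is a basis $p(t)$ with the following properties.

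1. The function $p$ is smooth, and $p$ and each of its derivatives are bounded. For every integer $j\ge0$, the matrix $\int_j^{j+1}pp^{\mathrm T}\mathrm dt$ is an orthogonal projector of rank $q-1$.
2. The function $p$ is recurrently exciting, and $\lambda_{\min}\big(\int_0^tpp^{\mathrm T}\mathrm d\tau\big)\to\infty$.
3. The estimate satisfies $\|\hat\theta(t)-\theta\|\ge(1-\gamma)D$ for all $t\ge0$.

If, along this solution, $x_n(t)$ converges and $u+\hat\theta^{\mathrm T}p\to0$, then $\hat\theta(t)$ has no limit.

**Proof.** Let $\theta^\perp$ be the component of $\theta$ orthogonal to the columns of $Z(0)$. Put

$$
v_0=\theta^\perp/D^2,\qquad \sigma_0=(\zeta(0),Z(0),v_0),\qquad c_0=(1-\gamma)^{-2}D^{-2}>\|v_0\|^2.
$$

We claim that some infinite play from $\sigma_0$ has $\|v_j\|^2<c_0$ for all $j$, with $(v_j)$ not convergent. Suppose that this is false.

Let $\mathcal R(\sigma,c)$ be the set of positions that are reachable from $\sigma$ in finitely many moves, possibly none, and whose vector has squared norm less than $c$. Norms do not decrease along a play, so the same bound holds at all intermediate positions. Call $(\sigma,c)$ *admissible* if $c\le c_0$ and $\sigma\in\mathcal R(\sigma_0,c)$. Below, a position and its vector carry the same subscript or prime.

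*Step 1: confinement without loss in a given direction.* Let $(\sigma,c)$ be admissible, $\tau>0$ and $d\in\mathbb R^q$. We show that some $\sigma'\in\mathcal R(\sigma,c)$ satisfies $d^{\mathrm T}v'\ge d^{\mathrm T}v$ and

$$
\|v''-v'\|\le\tau\quad\text{for all }\sigma''\in\mathcal R(\sigma',c). \tag{7}
$$

If (7) failed for every $\sigma'\in\mathcal R(\sigma,c)$, we could concatenate infinitely many finite plays, each displacing the vector by more than $\tau$ and each keeping its squared norm below $c$. This contradicts our supposition, so some $\sigma'$ satisfies (7).

For orthogonal $R$ with $R\theta=\theta$, Lemma 1 gives $\mathcal R(R\sigma',c)=R\,\mathcal R(\sigma',c)$. Hence $R\sigma'$ also satisfies (7). Choosing $R$ by Lemma 2 completes this step.

*Step 2: the law must keep any given direction nearly blocked.* Let $(\sigma,c)$ be admissible, $\|d\|=1$ and $\beta\in(0,1)$. We construct an admissible pair $(\sigma',c')$ such that $\mathcal R(\sigma',c')\subset\mathcal R(\sigma,c)$ and

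$$
\|\Pi_{\sigma''}d\|\le\beta\quad\text{for all }\sigma''\in\mathcal R(\sigma',c'). \tag{8}
$$

Set

$$
b=\frac{c-\|v\|^2}{2},\qquad K=\frac{2\sqrt c+1}{b},\qquad g(\sigma'')=d^{\mathrm T}v''-K\|v''\|^2,\qquad M=\sup_{\mathcal R(\sigma,c)}g.
$$

The number $M$ is finite. If $\sigma''\in\mathcal R(\sigma,c)$ and $g(\sigma'')\ge M-1$, then $g(\sigma'')\ge g(\sigma)-1$. This gives $K(\|v''\|^2-\|v\|^2)\le2\sqrt c+1$, that is,

$$
\|v''\|^2\le c-b. \tag{9}
$$

Choose $\delta\in(0,1)$ with $\delta^2<b$ and $K\delta\le\beta/2$, and put $\tau=\beta\delta/8$. Take $\sigma_1\in\mathcal R(\sigma,c)$ with $g(\sigma_1)>M-\tau$, and let

$$
c'=\|v_1\|^2+\tau/K.
$$

By (9) and $\tau/K<b$, we have $c'<c$. Apply Step 1 to $(\sigma_1,c')$, with this $\tau$ and $d$, and call the resulting position $\sigma'$.

Let $\sigma''\in\mathcal R(\sigma',c')$ and write $\Pi=\Pi_{\sigma''}$. By Step 1,

$$
g(\sigma'')\ge d^{\mathrm T}v_1-\tau-Kc'=g(\sigma_1)-2\tau>M-3\tau. \tag{10}
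$$

In particular, (9) applies to $\sigma''$.

By (6), a move from $\sigma''$ to the vector $v''-2\Pi v''$ is allowed. It preserves the norm, so it stays in $\mathcal R(\sigma',c')$. Both $v''$ and $v''-2\Pi v''$ are therefore within $\tau$ of $v'$. Hence $\|\Pi v''\|\le\tau$.

Suppose now that $\|\Pi d\|>\beta$. Since $\delta\ge\tau$, (6) allows a move to a position $\sigma_2$ with

$$
v_2=v''-\Pi v''+\delta\,\frac{\Pi d}{\|\Pi d\|}.
$$

By (9), $\|v_2\|^2\le\|v''\|^2+\delta^2<c$. Thus $\sigma_2\in\mathcal R(\sigma,c)$. But (10) gives

$$
g(\sigma_2)\ge g(\sigma'')-\tau+\delta\|\Pi d\|-K\delta^2>M-4\tau+\beta\delta-\beta\delta/2=M,
$$

which contradicts the definition of $M$. This proves (8).

*Step 3: there are too many directions to block.* Start from $(\sigma_0,c_0)$ and apply Step 2 successively to $d=e_1,\dots,e_q$, with $\beta=1/(2\sqrt q)$. The resulting sets are nonempty and nested. Any position $\sigma$ in the last set satisfies

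$$
\operatorname{rank}\Pi_\sigma=\sum_{l=1}^q\|\Pi_\sigma e_l\|^2\le\frac14.
$$

However, $\operatorname{rank}\Pi_\sigma\ge q-k-1\ge1$. This contradiction proves the claim.

*Step 4: the basis.* Take the play $(v_j,Q_j)_{j\ge1}$ given by the claim, and define

$$
p(t)=Q_j\,\pi(t-j+1),\qquad j-1\le t\le j.
$$

This is a fixed function of time, and the closed loop driven by it follows the play. Property 1 holds because $\pi$ vanishes near its endpoints and

$$
\int_{j-1}^{j}pp^{\mathrm T}\mathrm dt=I-\frac{v_jv_j^{\mathrm T}}{\|v_j\|^2}. \tag{11}
$$

Property 3 follows from Lemma 1 and $\|v_j\|^2<c_0$.

The bounded sequence $(v_j)$ has two distinct cluster points. Both have inner product $1$ with $\theta$, so they are not parallel. The two corresponding limits of (11) therefore have a positive definite sum. Each limit is approached along infinitely many intervals, which gives property 2.

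Finally, assume the conditions in the last sentence of the theorem, and suppose that $\hat\theta(t)\to\theta_\infty$. Then $z=\theta-\theta_\infty\ne0$ by property 3, and $\dot x_n=z^{\mathrm T}p+o(1)$. Barbalat's lemma gives $z^{\mathrm T}p\to0$, contrary to property 2. ∎

**Remark 2.** The theorem does not assume that the law is stabilizing. It also lets the law observe $\Delta$ exactly and process each unit interval with unlimited working memory. The obstruction lies only in the number of vectors retained. When $Z(0)=0$, the error never falls below $(1-\gamma)\|\theta\|$.

### 3.3 Parameter Convergence

Our two constructions rest on the dissipation inequality behind Theorem 1 of [1]. We include a short proof.

Choose $\lambda^*$ with $(L\lambda^*)_i=-\nabla f_i(y^*)$, which is possible because these numbers sum to zero. Let $\bar r=r-y^*\mathbf 1$, and let $\nu$ be the projection of $\lambda-\lambda^*$ orthogonal to $\mathbf 1$. Put $\chi=\mathrm{col}(\hat x_1,\dots,\hat x_N,\bar r,\nu)$. The mean of $\lambda$ is constant under (2). Hence $\chi\to0$ implies that $x_i$, $r$ and $\lambda$ converge, that $y_i\to y^*$, and that $u_i^0\to0$.

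**Lemma 3.** Suppose Assumptions 2 and 3 hold. There are $\varepsilon^*>0$, $\alpha>0$ and a positive definite quadratic form $W(\chi)$ such that, for $0<\varepsilon<\varepsilon^*$ and any inputs, the solutions of (1) and (2) satisfy

$$
\dot W\le-\alpha\|\chi\|^2+2\sum\nolimits_i\varepsilon^{n_i-1}s_i(\Delta_i+u_i-u_i^0). \tag{12}
$$

**Proof.** We have $\dot{\bar r}=-H(t)\bar r-L\nu+\omega$ and $\dot\nu=L\bar r$. Here $H$ is diagonal with entries in $[\underline l,\overline l]$, and $\|\omega\|\le\overline l\|\hat x\|$.

Let $U=\|\bar r\|^2+\|\nu\|^2+\alpha_0\bar r^{\mathrm T}L\nu$. When $\omega=0$,

$$
\dot U\le-2\underline l\|\bar r\|^2+\alpha_0\big(\overline l\|\bar r\|\|L\nu\|-\|L\nu\|^2+\|L\bar r\|^2\big).
$$

For small $\alpha_0>0$, the form $U$ is positive definite and this bound is negative definite in $(\bar r,\nu)$, by Assumption 3. The term $\omega$ adds at most $C\|\hat x\|\|\chi\|$.

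Moreover, $\|\dot r\|\le C\|\chi\|$ and

$$
\frac{\mathrm d}{\mathrm dt}\hat x_i^{\mathrm T}P_i\hat x_i=-\frac2\varepsilon\|\hat x_i\|^2-2(P_i\hat x_i)_1\dot r_i+2\varepsilon^{n_i-1}s_i(\Delta_i+u_i-u_i^0).
$$

The constants $C$ do not depend on $\varepsilon$. Take $W=U+\sum_i\hat x_i^{\mathrm T}P_i\hat x_i$ and apply Young's inequality. ∎

The first construction shows that Theorem 1 is sharp. It is a variant of batch identification in the spirit of [9], arranged to retain only $q-1$ vectors. We omit the agent index.

Start with $Z=0\in\mathbb R^{q\times(q-1)}$. On $[j,j+1)$, use (2) and

$$
\hat\theta=Z\mathbf 1,\qquad u=u^0-\hat\theta^{\mathrm T}p-\|p\|^2s. \tag{13}
$$

During this interval, compute

$$
\phi(t)=\int_j^tp,\qquad e(t)=x_n(t)-x_n(j)-\int_j^t(u+\hat\theta^{\mathrm T}p),\qquad \psi=\int_j^{j+1}e\phi,\qquad h=\int_j^{j+1}e^2.
$$

At time $j+1$, let $\psi^\perp$ be the component of $\psi$ orthogonal to the columns of $Z$, and update as follows.

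- If $h=0$ or $\psi^\perp=0$, keep $Z$.
- Otherwise, write $z=h\psi^\perp/\|\psi^\perp\|^2$ into the first zero column of $Z$. If there is no zero column, replace $Z$ by $[\hat\theta+z,0,\dots,0]$.

The working variables, including the two vectors $\phi$ and $\psi$, are then cleared. This law is coordinate-free with $q-1$ stored vectors.

**Theorem 2.** Suppose Assumptions 1–3 hold and $0<\varepsilon<\varepsilon^*$. If every agent uses this law, Problem 1 is solved, and every $\hat\theta_i$ is eventually constant. Consequently, under these assumptions, Problem 1 can be solved by a coordinate-free law with $k$ stored vectors for agent $i$ if and only if $k\ge q_i-1$.

**Proof.** We have $2s\big((\theta-\hat\theta)^{\mathrm T}p-\|p\|^2s\big)\le\|\theta-\hat\theta\|^2/2$. By (12), no solution escapes in finite time.

We show by induction that $\hat\theta$ is the orthogonal projection of $\theta$ onto the column space of $Z$. This is true initially. By (1), $e=(\theta-\hat\theta)^{\mathrm T}\phi$, and so

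$$
h=\psi^{\mathrm T}(\theta-\hat\theta)=(\psi^\perp)^{\mathrm T}\theta.
$$

If $h>0$, then $\psi^\perp\ne0$, and $z$ is the nonzero projection of $\theta$ onto the line spanned by $\psi^\perp$. The property is therefore preserved, and each of the first $q-1$ updates adds a new orthogonal column. A $q$-th update gives $\hat\theta=\theta$, after which $h=0$ forever.

Thus each agent updates at most $q_i$ times. After the last update in the network, $e\equiv0$, and hence $(\theta_i-\hat\theta_i)^{\mathrm T}p_i\equiv0$ for every $i$. Then (12) gives $\dot W\le-\alpha\|\chi\|^2$, which proves the first requirement. Under (4), the same identity forces $\hat\theta_i=\theta_i$.

The necessity of $k\ge q_i-1$ follows from Theorem 1. ∎

The second construction shows what can be achieved below the threshold. Let $J\in\{1,2,\dots\}\cup\{\infty\}$. For each positive integer $l\le J$, choose $\eta_l>0$ and define the dead zone

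$$
D_l(z)=\max\{0,\ 1-\eta_l/\|z\|\}\,z,\qquad D_l(0)=0.
$$

Keep (2) and the input in (3), but replace each agent's adaptation by

$$
\dot{\hat\theta}=ps-\sum\nolimits_l2^{-l}D_l(\hat\theta-a_l),\qquad \dot a_l=D_l(\hat\theta-a_l),\qquad a_l(0)=\hat\theta(0). \tag{14}
$$

This law is coordinate-free with $J+1$ stored vectors. It combines the switching $\sigma$-modification [5] with leakage toward a filtered estimate [18]. The use of several radii $\eta_l$ follows the idea of Doob's upcrossing argument.

**Theorem 3.** Suppose Assumptions 1–3 hold and $0<\varepsilon<\varepsilon^*$. Let $\eta=\inf_l\eta_l$. Under (14), the first requirement of Problem 1 holds and

$$
\limsup_{t,t'\to\infty}\|\hat\theta_i(t)-\hat\theta_i(t')\|\le2\eta. \tag{15}
$$

If $p_i$ is uniformly continuous and recurrently exciting along the solution, and $\bar p_i=\limsup_{t\to\infty}\|p_i\|$, then

$$
\limsup_{t\to\infty}\|\hat\theta_i(t)-\theta_i\|\le\eta\Big(1+\frac{\bar p_i}{m(p_i)}\Big). \tag{16}
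$$

**Proof.** Each $D_l$ is $1$-Lipschitz and satisfies $z^{\mathrm T}D_l(z)\ge\eta_l\|D_l(z)\|$. For $J=\infty$, we regard (14) as a differential equation in the Hilbert space with squared norm $\sum_l2^{-l}\|a_l\|^2$. Its right-hand side is Lipschitz on bounded sets.

Let

$$
V=W+\sum\nolimits_i\varepsilon^{n_i-1}\Big(\|\hat\theta_i-\theta_i\|^2+\sum\nolimits_l2^{-l}\|a_{l,i}-\theta_i\|^2\Big).
$$

The terms containing $s_i$ cancel in $\dot V$, so (12) gives

$$
\dot V\le-\alpha\|\chi\|^2-2\sum\nolimits_i\varepsilon^{n_i-1}\sum\nolimits_l2^{-l}\eta_l\|\dot a_{l,i}\|.
$$

The solution is therefore global and bounded. Moreover, $\chi$ is square integrable with bounded derivative, so $\chi\to0$.

Each $\dot a_{l,i}$ is integrable and Lipschitz in time. Hence $\dot a_{l,i}\to0$, and $a_{l,i}$ has a limit $a_{l,i}^\infty$. Since $\|\dot a_{l,i}\|\ge\|\hat\theta_i-a_{l,i}\|-\eta_l$, we obtain

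$$
\limsup_{t\to\infty}\|\hat\theta_i(t)-a_{l,i}^\infty\|\le\eta_l. \tag{17}
$$

Taking the infimum over $l$ proves (15).

Under the additional hypothesis, apply Barbalat's lemma to $\dot x_{n_i,i}=(\theta_i-\hat\theta_i)^{\mathrm T}p_i+u_i^0$. It gives $(\theta_i-\hat\theta_i)^{\mathrm T}p_i\to0$. Together with (4) and (17), this yields $m(p_i)\|\theta_i-a_{l,i}^\infty\|\le\eta_l\bar p_i$. Using (17) once more proves (16). ∎

**Remark 3.** With $J=1$, two vectors make the oscillation smaller than any prescribed positive number. By (16), the excitation level in Theorem 1 must therefore depend on the law when $k\ge2$. Conversely, when $q\ge4$, Theorem 1 shows that no coordinate-free tuning of $\eta_1$ from scalar data can make this two-vector law solve Problem 1. With $J=\infty$ and $\eta_l\to0$, the estimates always converge, at the price of infinitely many anchors.

## 4 Example

The basis in Theorem 1 comes from a proof by contradiction. For the controller (2)–(3), a counterexample can be written in closed form, already with $q=2$.

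Take identical agents of any order $n$ on any connected graph, with $f_i(y)=y^2/2$. Fix any $\varepsilon>0$ and any admissible gain vector $\kappa$. Its first entry $\kappa_1$ is negative because $A$ is Hurwitz. For a small $\beta>0$, prescribe the same signals for all agents:

$$
r(t)=\frac{\beta}{1+t},\qquad y(t)=\frac{\beta}{(1+t)^2},\qquad \lambda(t)=0.
$$

These satisfy (2), and they determine $x$, $\hat x$, $u^0$ and $s$. The $(1,1)$ entry of the Lyapunov equation gives $P_{n1}=-1/\kappa_1$. Therefore

$$
s(t)=\frac{\beta}{\kappa_1(1+t)}+O\Big(\frac{\beta}{(1+t)^2}\Big),\qquad \mu(t):=y^{(n)}-u^0=O\Big(\frac{\beta}{1+t}\Big).
$$

Define

$$
\rho(t)=\Big(1-2\int_0^t\mu s\Big)^{1/2},\qquad \varphi(t)=-\int_0^t\frac s\rho.
$$

For small $\beta$, we have $\rho=1+O(\beta^2)$ uniformly in time. Also, $\rho$ has a limit $\rho_\infty>0$, and $\varphi(t)\sim\beta\ln t/(|\kappa_1|\rho_\infty)$. For any $\theta\in\mathbb R^2$, set

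$$
p(t)=\frac\mu\rho\begin{bmatrix}\cos\varphi\\ \sin\varphi\end{bmatrix}+\begin{bmatrix}-\sin\varphi\\ \cos\varphi\end{bmatrix},\qquad \hat\theta(t)=\theta-\rho\begin{bmatrix}\cos\varphi\\ \sin\varphi\end{bmatrix}.
$$

Then $(\theta-\hat\theta)^{\mathrm T}p=\mu$, so the plant equation holds. Since $\dot\rho=-\mu s/\rho$ and $\rho\dot\varphi=-s$, we also have $\dot{\hat\theta}=ps$. We have thus found an exact solution of the closed loop.

The basis is real analytic and bounded, with bounded derivative, and $m(p)=\bar p=1$. The outputs converge to $y^*=0$. Yet the limit set of $\hat\theta$ is the whole circle of radius $\rho_\infty$ around $\theta$. This refutes the statement in Section 3.3 of [1] that the estimates tend to a constant, without contradicting the numbered theorems of that paper. For the same basis and $\varepsilon<\varepsilon^*$, the law (14) with $J=1$ has asymptotic parameter error at most $2\eta_1$.

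## 5 Conclusions

For coordinate-free adaptive laws that read the basis online, exactly $q-1$ stored vectors are needed to identify $q$ parameters under every recurrently exciting basis. Scalar memory, discontinuous updates and large gains cannot replace these vectors. Two vectors do give any prescribed positive bound on the oscillation of the estimate, while preserving exact distributed optimization. The corresponding question for smooth laws that use preferred coordinates remains open here.
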